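\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\T}{^{\top}}

\title{A note on improving upon the James-Stein estimator\\
by an exact risk identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the mean of a multivariate normal distribution under quadratic loss,
Maruyama (2007) introduced smooth estimators $\delta_\alpha$, $\alpha\ge1$.
He proved that they dominate the James-Stein estimator, that the gain at the
origin is strict for $\alpha>1$, and that they tend to the positive-part
estimator as $\alpha\to\infty$. We give a short proof of this theorem whose
only quoted result is Stein's identity. Applying that identity to half of
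the cross term writes the risk difference as a sum of two nonnegative terms.
No noncentral chi-square distribution, correlation inequality or series
expansion is needed. The proof also shows that the condition $\alpha\ge1$ is
necessary and that the convergence is uniform.
\end{abstract}

\section{Introduction}

Suppose that we observe $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an
estimator $\delta$ of $\theta$ is judged by its quadratic risk
\[
 R(\theta,\delta)=E_\theta\left[\|\delta(X)-\theta\|^2\right].
\]
Throughout we write $c=p-2$, $w=\|x\|^2$ and $W=\|X\|^2$.
\citet{Stein1956} discovered that $X$ is inadmissible, and
\citet{JamesStein1961} showed that it is dominated by
\[
 \delta_{JS}(X)=(1-c/W)X.
\]
This estimator is in turn dominated by its positive part
$\delta_{JS}^+(X)=\max(0,1-c/W)X$ \citep{Baranchik1964}, where we set
$\delta_{JS}^+(0)=0$. Both have the form
\begin{equation}\label{form}
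 \left(1-\phi(W)/W\right)X,
\end{equation}
and the risks of such estimators are usually computed by the following
integration by parts formula.

\begin{lemma}[\citealp{Stein1974,Stein1981}]\label{stein}
Let $Y\sim N(\mu,1)$, and let $f$ be continuously differentiable on the real
line with $E|f'(Y)|<\infty$. Then $E[(Y-\mu)f(Y)]=E[f'(Y)]$.
\end{lemma}

Used in the standard way, the lemma expresses the gain of \eqref{form} over
$\delta_{JS}$ as
\begin{equation}\label{sure}
 E_\theta\left[4\phi'(W)-\{c-\phi(W)\}^2/W\right].
\end{equation}
However, the integrand is nonnegative everywhere only when $\phi\equiv c$.
This is the quasi-admissibility of $\delta_{JS}$; see \citet{Brown1988} and
\citet{Maruyama2007}. A proof of domination therefore needs a further idea.

\citet{Kubokawa1991} proved that $\delta_{JS}$ is dominated by the
generalized Bayes estimator for the harmonic prior $\|\theta\|^{2-p}$, which
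is \eqref{form} with a certain function $\phi_K$. \citet{Kubokawa1994}
extended this to nondecreasing functions $\phi$ between $\phi_K$ and $c$. In
that argument the risk difference is rewritten as an iterated integral of
the noncentral chi-square density, a monotone likelihood ratio inequality
reduces the problem to the central density, and the resulting bound is
identified with $\phi_K$. \citet{Kubokawa2009}, which we know only from its
abstract, reports a simple proof of domination for a class of estimators,
again based on an integral expression of the risk. More recently
\citet{MT2025,MT2026} applied a covariance inequality to \eqref{sure} under
the assumption that $w\phi'(w)/\{c-\phi(w)\}^2$ is nondecreasing. Their
method also compares the noncentral distribution with the central one, and it
leaves domination at $\theta=0$ to be checked separately.

This note concerns the estimators of \citet{Maruyama2007},
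\begin{equation}\label{class}
 \delta_\alpha(X)=\left(1-\frac{\phi_\alpha(W)}{W}\right)X,\qquad
 \phi_\alpha(w)=w\,
 \frac{\int_0^1\lambda^{\alpha c/2}e^{-\alpha w\lambda/2}\,d\lambda}
      {\int_0^1\lambda^{\alpha c/2-1}e^{-\alpha w\lambda/2}\,d\lambda},
\end{equation}
with $\delta_\alpha(0)=0$. Here $\phi_1=\phi_K$. His main theorem says that
$\delta_\alpha$ dominates $\delta_{JS}$ for $\alpha\ge1$, strictly at the
origin for $\alpha>1$, and tends to $\delta_{JS}^+$ as $\alpha\to\infty$. He
expands $1/(c-\phi_\alpha)$ in a power series, obtains from it the
monotonicity and the limits of $\phi_\alpha(w)$ in both $w$ and $\alpha$,
and then invokes the theorem and the integral formula of
\citet{Kubokawa1994}.

We prove the theorem directly from Lemma \ref{stein}. The difference of the
two losses involves $\theta$ only through the cross term
$2\theta\T(\delta_\alpha-\delta_{JS})$, and \eqref{sure} results from
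applying the lemma to all of it. We apply the lemma to one half and keep the
other. The half that is kept has nonnegative expectation, by the reflection
$x\mapsto-x$. Everything else adds up to $2(1-1/\alpha)\phi_\alpha'$, by a
differential equation for $\phi_\alpha$. The reflection is borrowed from the
classical proof that taking the positive part lowers the risk
(\citealp{Baranchik1964}; \citealp[Section 5.5]{LC1998}). What we have not
seen elsewhere is the halving of the cross term and the identity
\eqref{identity} that it produces. We derive the differential equation in
Section 2 and prove the theorem in Section 3.

\section{A differential equation}

In this section we collect the facts about $\phi_\alpha$ that the proof uses.
From now on $\alpha>0$, and $\phi$ stands for $\phi_\alpha$.

\begin{lemma}\label{basic}
The function $\phi$ is smooth on $(0,\infty)$, where it satisfies
\begin{equation}\label{ode}
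 \frac{(c-\phi)(w-\phi)}{w}=\frac{2}{\alpha}\,\phi',
\end{equation}
together with $0<\phi<\min(w,c)$ and $0<\phi'<1$.
\end{lemma}

\begin{proof}
By \eqref{class}, $\phi/w$ is the mean of the density on $(0,1)$
proportional to $\lambda^{\alpha c/2-1}e^{-\alpha w\lambda/2}$.
Differentiation under the integral sign shows that this mean is smooth in
$w$ and that its derivative is $-\alpha/2$ times the variance. Hence
$0<\phi<w$ and $\phi'\le\phi/w<1$.

Let $g(t)=(t^ce^{-t})^{\alpha/2}$ and $G(w)=\int_0^wt^{-1}g(t)\,dt$. The
substitution $t=w\lambda$ gives $\phi(w)=\int_0^wg(t)\,dt\big/G(w)$.
Integrating $g'(t)=(\alpha/2)(c/t-1)g(t)$ over $(0,w)$, we get
\begin{equation}\label{parts}
 g/G=(\alpha/2)(c-\phi),
\end{equation}
so $\phi<c$. The quotient rule gives $\phi'=(g/G)(1-\phi/w)>0$, and
inserting \eqref{parts} gives \eqref{ode}.
\end{proof}

Formula \eqref{parts} appears in other notation in \citet{Maruyama2007}, and
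for $\alpha=1$ it is the familiar expression for $\phi_K$.

\section{A direct proof of improvement upon the James-Stein estimator}

In this section we prove Maruyama's theorem. The strict inequality for all
$\theta\ne0$ in part 1 and the bound in part 3 go beyond his statement and
need no additional argument.

\begin{thm}[{\citealp[Theorem 3.2]{Maruyama2007}}]\label{main}
Let $p\ge3$.
\begin{enumerate}
\item If $\alpha\ge1$, then $\delta_\alpha$ dominates $\delta_{JS}$. More
precisely, $R(\theta,\delta_\alpha)\le R(\theta,\delta_{JS})$ for all
$\theta$, with strict inequality for all $\theta\ne0$.
\item If $\alpha>1$, then $R(0,\delta_\alpha)<R(0,\delta_{JS})$.
\item As $\alpha\to\infty$, $\delta_\alpha(x)\to\delta_{JS}^+(x)$ for every
$x$. More precisely, $\|\delta_\alpha(x)-\delta_{JS}^+(x)\|^2<2/\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
For $x\ne0$ put $h(x)=\delta_\alpha(x)-\delta_{JS}(x)=(c-\phi)x/w$. The
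difference of the losses is
\begin{equation}\label{loss}
\begin{split}
 \|\delta_{JS}-\theta\|^2-\|\delta_\alpha-\theta\|^2
 &=(2\theta-\delta_{JS}-\delta_\alpha)\T h\\
 &=2\theta\T h-\frac{(c-\phi)(w-c)}{w}-\frac{(c-\phi)(w-\phi)}{w}.
\end{split}
\end{equation}
We also have
\[
 \frac{\partial h_i}{\partial x_i}
 =\frac{c-\phi}{w}\left(1-\frac{2x_i^2}{w}\right)-2\phi'\frac{x_i^2}{w},
 \qquad
 \operatorname{div}h=\frac{c(c-\phi)}{w}-2\phi'.
\]
Lemma \ref{basic} gives $\|h\|^2\le c^2/w$ and
$|\partial h_i/\partial x_i|\le c/w+2$. Since $E_\theta[1/W]<\infty$ for
$p\ge3$, both risks and all the expectations below are finite. We may apply
Lemma \ref{stein} to $h_i$ as a function of $X_i$ given the other
coordinates, because these are almost surely not all zero. Summing over $i$,
we obtain
\[
 E_\theta[\theta\T h]=E_\theta[X\T h-\operatorname{div}h]
 =E_\theta\left[\frac{(c-\phi)(W-c)}{W}+2\phi'\right].
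\]
Now take expectations in \eqref{loss} and use this formula for just one of
the two copies of $\theta\T h$. The middle term of \eqref{loss} cancels, and
the last term equals $-2\phi'/\alpha$ by \eqref{ode}. Therefore, for every
$\alpha>0$,
\begin{equation}\label{identity}
 R(\theta,\delta_{JS})-R(\theta,\delta_\alpha)
 =E_\theta[\theta\T h(X)]
  +2\left(1-\frac1\alpha\right)E_\theta[\phi'(W)].
\end{equation}

\medskip

[part 1] The second term of \eqref{identity} is nonnegative for
$\alpha\ge1$, since $\phi'>0$. For the first term, note that the density of
$N_p(\theta,I_p)$ with respect to $N_p(0,I_p)$ is
$\exp(\theta\T x-\|\theta\|^2/2)$. Averaging over $x$ and $-x$ gives
\[
 E_\theta[\theta\T h(X)]
 =e^{-\|\theta\|^2/2}\,
  E_0\left[\frac{c-\phi(W)}{W}\,(\theta\T X)\sinh(\theta\T X)\right].
\]
This is zero for $\theta=0$. It is positive for $\theta\ne0$, because
$\phi<c$ and $t\sinh t>0$ for $t\ne0$.

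\medskip

[part 2] At $\theta=0$ the right side of \eqref{identity} is
$2(1-1/\alpha)E_0[\phi'(W)]$, which is positive for $\alpha>1$.

\medskip

[part 3] Both estimators vanish at $x=0$. For $x\ne0$ we have
$\delta_{JS}^+(x)=(1-\min(w,c)/w)x$, so Lemma \ref{basic} gives
\[
 \|\delta_\alpha(x)-\delta_{JS}^+(x)\|^2
 =\frac{\{\min(w,c)-\phi\}^2}{w}
 \le\frac{(c-\phi)(w-\phi)}{w}
 =\frac{2}{\alpha}\,\phi'<\frac2\alpha.\qedhere
\]
\end{proof}

The expression in the proof of part 2 is zero for $\alpha=1$. This recovers
the known fact that the harmonic prior estimator ties with $\delta_{JS}$ at
the origin. It is negative for $0<\alpha<1$, so the range of $\alpha$ in
Theorem \ref{main} cannot be enlarged.

\begin{corollary}
For $\alpha>0$, the estimator $\delta_\alpha$ dominates $\delta_{JS}$ if and
only if $\alpha\ge1$.
\end{corollary}

Finally, \eqref{identity} does not conflict with the quasi-admissibility of
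$\delta_{JS}$. That property rules out a nonnegative unbiased estimator of
the gain. The term $\theta\T h(X)$ that we keep depends on $\theta$, so it
cannot be part of such an estimator, but the sign of its expectation is all
that domination requires.

\begin{thebibliography}{99}

\bibitem[Baranchik(1964)]{Baranchik1964}
\textsc{Baranchik, A.~J.} (1964).
Multiple regression and estimation of the mean of a multivariate normal
distribution. Technical Report 51, Department of Statistics, Stanford
University.

\bibitem[Brown(1988)]{Brown1988}
\textsc{Brown, L.~D.} (1988).
The differential inequality of a statistical estimation problem.
In \emph{Statistical Decision Theory and Related Topics IV, Vol.~1}.
Springer, New York, 299--324.

\bibitem[James and Stein(1961)]{JamesStein1961}
\textsc{James, W. and Stein, C.} (1961).
Estimation with quadratic loss.
In \emph{Proc. 4th Berkeley Sympos. Math. Statist. and Prob., Vol.~I}.
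Univ. California Press, Berkeley, 361--379.

\bibitem[Kubokawa(1991)]{Kubokawa1991}
\textsc{Kubokawa, T.} (1991).
An approach to improving the James-Stein estimator.
\emph{J. Multivariate Anal.} \textbf{36}, 121--126.

\bibitem[Kubokawa(1994)]{Kubokawa1994}
\textsc{Kubokawa, T.} (1994).
A unified approach to improving equivariant estimators.
\emph{Ann. Statist.} \textbf{22}, 290--299.

\bibitem[Kubokawa(2009)]{Kubokawa2009}
\textsc{Kubokawa, T.} (2009).
Integral inequality for minimaxity in the Stein problem.
\emph{J. Japan Statist. Soc.} \textbf{39}, 155--175.

\bibitem[Lehmann and Casella(1998)]{LC1998}
\textsc{Lehmann, E.~L. and Casella, G.} (1998).
\emph{Theory of Point Estimation}, 2nd ed. Springer, New York.

\bibitem[Maruyama(2007)]{Maruyama2007}
\textsc{Maruyama, Y.} (2007).
Some notes on improving upon the James-Stein estimator.
arXiv:math/0701206.

\bibitem[Maruyama and Takemura(2025)]{MT2025}
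\textsc{Maruyama, Y. and Takemura, A.} (2025).
A new perspective on dominating the James-Stein estimator.
arXiv:2509.17504.

\bibitem[Maruyama and Takemura(2026)]{MT2026}
\textsc{Maruyama, Y. and Takemura, A.} (2026).
Improving the James-Stein estimator via $q$-number shrinkage.
arXiv:2609.39614.

\bibitem[Stein(1956)]{Stein1956}
\textsc{Stein, C.} (1956).
Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution.
In \emph{Proc. 3rd Berkeley Sympos. Math. Statist. and Prob., Vol.~I}.
Univ. California Press, Berkeley, 197--206.

\bibitem[Stein(1974)]{Stein1974}
\textsc{Stein, C.} (1974).
Estimation of the mean of a multivariate normal distribution.
In \emph{Proc. Prague Symposium on Asymptotic Statistics, Vol.~II}.
Charles Univ., Prague, 345--381.

\bibitem[Stein(1981)]{Stein1981}
\textsc{Stein, C.} (1981).
Estimation of the mean of a multivariate normal distribution.
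\emph{Ann. Statist.} \textbf{9}, 1135--1151.

\end{thebibliography}

\end{document}
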